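\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\SCFTPL}{\textsc{Sc-Ftpl}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{Global Quadratic Bounds for Perturbed Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \SCFTPL{} algorithm of L\'evy, Valeau, Akhavan, and Rebeschini for adversarial linear bandits, and give a short proof of its $\mathcal O(d\sqrt{n\ln n})$ regret on the hypercube and on the $\ell_2$ ball. On both sets, the potential of the algorithm is a concave function of the squared coordinates. It therefore has a quadratic upper bound that is valid for steps of any size, and the regret bound follows by telescoping. The proof uses no self-concordance, no bound on the size of a step, and no stopping time. It applies to every horizon and learning rate, and at the original learning rates it gives smaller constants and no additive terms.
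\end{abstract}

\section{Introduction}

We consider \emph{adversarial linear bandits}. For $n$ rounds, a learner picks a point of a convex body in $\R^d$ and is told only the value of an unknown linear loss at that point. Its \emph{regret} compares its total loss with that of the best single point. \emph{Follow-the-Perturbed-Leader} (\textsc{Ftpl}) methods \citep{kalai} choose each point by minimizing a randomly perturbed estimate of the past losses.

Regret of order $d\sqrt n$ is unavoidable in general \citep{dani}. The \textsc{SCRiBLe} algorithm of \citet{ahr}, built on self-concordant barriers, has regret $\mathcal O(d^{3/2}\sqrt{n\ln n})$ on the hypercube and $\mathcal O(d\sqrt{n\ln n})$ on the ball. With sampling schemes designed for these two sets, \citet{bck} obtained $\mathcal O(d\sqrt n)$ and $\mathcal O(\sqrt{dn\ln n})$. The main results of \citet{levy} show that an \textsc{Ftpl} method with no added exploration, \SCFTPL, has regret $\mathcal O(d\sqrt{n\ln n})$ on both. \citet{wei} has since treated general action sets, using adaptive perturbations and an exploration distribution. His algorithm is a different one, and the original analysis is the only one we know for \SCFTPL.

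That analysis bounds the increments of a potential using its Hessian. Self-concordance justifies this only for steps that are short in the local norm, so the steps must be shown to be short. On the hypercube, this takes an entrywise study of the inverse second-moment matrix. On the ball, it takes hypergeometric integrals, a supermartingale, and a stopping time. We show that no such control is needed.

Our contributions are as follows.
\begin{enumerate}
\item We prove a regret bound for potentials that are concave in the squared coordinates (Theorem~\ref{thm:general}). It has no condition on the learning rate or on the length of the steps.
\item We deduce the hypercube theorem of \citet{levy} from Euler's product for $\sinh$ and the identity $\coth^2-1=1/\sinh^2$.
\item We deduce their theorem on the ball from a symmetry of the Gaussian distribution and one application of the Cauchy--Schwarz inequality.
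\end{enumerate}

The tools are classical. Bounding a function by a quadratic through concavity in the square is the device behind half-quadratic minimization \citep{geman} and the logistic bound of \citet{jaakkola}; see also \citet{deleeuw}. Telescoping a potential is standard \citep{cbl,alst}. The trace identity for the estimator, and the comparison of the second-moment matrix with the coordinate variances on the hypercube, are used as in \citet{bck}, whose quadratic bounds still carry a restriction on the step. The algorithm, the two perturbations, and the formulas for their mean actions are due to \citet{levy}. We reprove what we need from that paper. What we add is the observation that the global quadratic bound is already dominated by the second moment of the action, together with short proofs of the two computations on the ball.

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:global} proves the general bound, which Section~\ref{sec:sets} applies to the two action sets. Section~\ref{sec:future} lists remaining questions.

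\section{Problem Setting}\label{sec:setting}

Fix a convex body $K\subset\R^d$, a horizon $n$, and loss vectors $y_1,\dots,y_n\in\R^d$ with $|\sca{y_t}{a}|\le1$ for all $a\in K$. In round $t$, the learner draws $a_t\in K$ and sees $\sca{y_t}{a_t}$. Write $Y_n=\sum_{t=1}^ny_t$, and let $\phi_K(\theta)=\max_{a\in K}\sca{a}{\theta}$ be the support function of $K$. The regret is
\begin{equation}\label{eq:regret}
R_n=\sup_{u\in K}\E\Big[\sum_{t=1}^n\sca{y_t}{a_t-u}\Big]
=\E\Big[\sum_{t=1}^n\sca{y_t}{a_t}\Big]+\phi_K(-Y_n)\,.
\end{equation}
We write $\E_{t-1}$ for expectation given $a_1,\dots,a_{t-1}$, $\|\cdot\|$ for the Euclidean norm, $\B^d$ for its unit ball, and $\preceq$ for the positive semidefinite order. Functions with a removable singularity at $0$ are extended by continuity.

\section{Main Results}\label{sec:main}

\paragraph{The Algorithm}
Let $\cald$ be an absolutely continuous distribution on $\R^d$ and let $\xi\sim\cald$. For $\theta\in\R^d$, the point $a=\argmax_{b\in K}\sca{b}{\theta+\xi}$ is almost surely unique. Denote its first two moments by
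\[
x(\theta)=\E[a]\,,\qquad Q(\theta)=\E[aa^\top]\,.
\]
Algorithm~\ref{alg} is the algorithm of \citet{levy}, written in the variable $\theta_t=-\eta\sum_{s\le t}\hat y_s$.

\begin{algorithm}[ht]
\caption{\SCFTPL{} with perturbation $\cald$ and learning rate $\eta>0$}\label{alg}
\begin{algorithmic}[1]
\STATE $\theta_0=0$.
\FOR{$t=1,\dots,n$}
\STATE Draw a fresh $\xi_t\sim\cald$ and play $a_t=\argmax_{a\in K}\sca{a}{\theta_{t-1}+\xi_t}$.
\STATE With $Q_t=Q(\theta_{t-1})$, put $\hat y_t=Q_t^{-1}a_t\sca{y_t}{a_t}$ and $\theta_t=\theta_{t-1}-\eta\hat y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees on the Hypercube and the $\ell_2$ Ball}
The perturbations and the particular learning rates below are those of \citet[Sections~3 and~6]{levy}.

\begin{theorem}[Regret on the Hypercube]\label{thm:cube}
Let $K=[-1,1]^d$, and let the coordinates of $\xi$ be independent with density $f(r)=\frac1{2r^2}-\frac1{2\sinh^2r}$. For all $n\ge1$ and $\eta>0$, \SCFTPL{} satisfies
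\begin{equation}\label{eq:cube}
R_n\le\frac d\eta\ln\Big(1+\frac{2\eta n}{d}\Big)+\frac{\eta nd}{4}\,.
\end{equation}
In particular, if $n\ge2$, $\frac n{\ln n}\ge36$, and $\eta=\sqrt{\frac{3\ln n}{n}}$, then $R_n\le\frac{7\sqrt3}{12}\,d\sqrt{n\ln n}$.
\end{theorem}

This implies the original bound $\frac{2\sqrt3}{3}d\sqrt{n\ln n}+2$, which was stated for $n/\ln n\ge36d$.

\begin{theorem}[Regret on the $\ell_2$ Ball]\label{thm:ball}
Let $K=\B^d$ and $\xi=N/(ZU)$, where $N\sim\mathcal N(0,I_d)$, $Z\sim\chi_{d+1}$, and $U\sim\mathrm{Unif}[0,1]$ are independent. For all $n\ge1$ and $\eta>0$, \SCFTPL{} satisfies
\begin{equation}\label{eq:ball}
R_n\le\frac{\ln(1+2\eta n)}{\eta}+\frac{\eta nd(d+2)}{\pi}\,.
\end{equation}
In particular, if $n\ge2$, $\frac n{\ln n}\ge64$, and $\eta=\frac1d\sqrt{\frac{4\ln n}{5n}}$, then $R_n\le\frac{9\sqrt5}{10}\,d\sqrt{n\ln n}$.
\end{theorem}

Here $\xi=\mathbf T/(\sqrt{d+1}\,U)$, where $\mathbf T=\sqrt{d+1}\,N/Z$ is a standard multivariate $t$ vector with $d+1$ degrees of freedom. The theorem thus implies the original bound $\sqrt5\,d\sqrt{n\ln n}+2+C\ln^3n/d^2$, which was stated for $n/\ln n\ge\max(2d^2,64)$.

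\section{From Local to Global Quadratic Bounds}\label{sec:global}

Let $F:[0,\infty)^d\to\R$ be concave and continuously differentiable, with $F(0)=0$ and positive partial derivatives. It defines a potential and a positive diagonal matrix,
\[
\Phi(\theta)=F(\theta_1^2,\dots,\theta_d^2)\,,\qquad
W(\theta)=\diag\big(\nabla F(\theta_1^2,\dots,\theta_d^2)\big)\,,
\]
with $\nabla\Phi(\theta)=2W(\theta)\theta$. Since $F$ lies below its tangent planes and $(\theta_i+h_i)^2-\theta_i^2=2\theta_ih_i+h_i^2$,
\begin{equation}\label{eq:global}
\Phi(\theta+h)\le\Phi(\theta)+\sca{\nabla\Phi(\theta)}{h}+h^\top W(\theta)h
\qquad\text{for all }\theta,h\in\R^d.
\end{equation}
This inequality takes the place of self-concordance.

\begin{theorem}\label{thm:general}
Let $\Phi$ and $W$ be as above and let $c>0$. Suppose that $\Phi$ is convex, and that $x(\theta)=\nabla\Phi(\theta)$ and $W(\theta)\preceq c\,Q(\theta)$ for all $\theta\in\R^d$. Then \SCFTPL{} is well defined, and for all $n\ge1$ and $\eta>0$,
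\[
R_n\le\frac{(\phi_K-\Phi)(-\eta Y_n)}{\eta}+c\,\eta nd\,.
\]
\end{theorem}

\begin{proof}
The matrix $Q(\theta)$ is invertible, and $Q(\theta)^{-1}\preceq cW(\theta)^{-1}$ is bounded on bounded sets. By induction, each $\theta_t$ is a bounded random vector, so all expectations below exist. As $\E_{t-1}[a_ta_t^\top]=Q_t$ and $|\sca{y_t}{a_t}|\le1$,
\[
\E_{t-1}[\hat y_t]=y_t\,,\qquad
\E_{t-1}[\hat y_t^\top Q_t\hat y_t]\le\E_{t-1}[a_t^\top Q_t^{-1}a_t]=\tr(Q_t^{-1}Q_t)=d\,.
\]
Apply \eqref{eq:global} with $\theta=\theta_{t-1}$ and $h=-\eta\hat y_t$. Since $\nabla\Phi(\theta_{t-1})=\E_{t-1}[a_t]$ and $W(\theta_{t-1})\preceq cQ_t$, we get
\[
\E_{t-1}[\Phi(\theta_t)]\le\Phi(\theta_{t-1})-\eta\,\E_{t-1}[\sca{y_t}{a_t}]+c\,\eta^2d\,.
\]
Take expectations and sum over $t$. With $\Phi(0)=0$, $\E[\theta_n]=-\eta Y_n$, and Jensen's inequality, this gives
\[
\Phi(-\eta Y_n)\le\E[\Phi(\theta_n)]\le-\eta\,\E\Big[\sum_{t=1}^n\sca{y_t}{a_t}\Big]+c\,\eta^2nd\,.
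\]
By \eqref{eq:regret}, the right-hand side equals $\phi_K(-\eta Y_n)-\eta R_n+c\,\eta^2nd$.
\end{proof}

\section{Analysis of SC-FTPL on the Two Action Sets}\label{sec:sets}

For each set, we identify the mean action, compare $W$ with $Q$, and bound the gap $\phi_K-\Phi$.

\subsection{Hypercube Case}

Euler's product formula states that $\frac{\sinh r}{r}=\prod_{k\ge1}\big(1+\frac{r^2}{\pi^2k^2}\big)$ for all real $r$. Hence
\[
\ln\frac{\sinh r}{r}=g(r^2)\,,\qquad\text{where}\quad g(s)=\sum_{k\ge1}\ln\Big(1+\frac{s}{\pi^2k^2}\Big)\,.
\]
We have $g(0)=0$, and $g'(s)=\sum_{k\ge1}(\pi^2k^2+s)^{-1}$ is positive, continuous, and decreasing on $[0,\infty)$. We may therefore take $F(s)=\sum_ig(s_i)$ in Section~\ref{sec:global}. With $L(r)=\coth r-1/r$, the derivative of $\ln\frac{\sinh r}{r}$, this gives
\[
\Phi(\theta)=\sum_{i=1}^d\ln\frac{\sinh\theta_i}{\theta_i}\,,\qquad
\nabla\Phi(\theta)=\big(L(\theta_i)\big)_i\,,\qquad
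W(\theta)=\diag\Big(\frac{L(\theta_i)}{2\theta_i}\Big)_i\,.
\]

\begin{proposition}\label{prop:cube}
In the setting of Theorem~\ref{thm:cube}, $\Phi$ is convex, $x=\nabla\Phi$, and $W\preceq\frac14Q$.
\end{proposition}

\begin{proof}
We have $L'=2f$, which is nonnegative because $|\sinh r|\ge|r|$. So $\Phi$ is convex, and $f$ is indeed a density, as $L(\pm\infty)=\pm1$. The action has coordinates $a_i=\sgn(\theta_i+\xi_i)$. Since $f$ is even, $\E[a_i]=2\int_0^{\theta_i}f=L(\theta_i)$.

The $a_i$ are independent signs, so $Q(\theta)\succeq\operatorname{Cov}(a)=\diag(1-L(\theta_i)^2)_i$. This matrix dominates $4W(\theta)$, because
\[
1-L(r)^2-\frac{2L(r)}{r}=1-\coth^2r+\frac1{r^2}=2f(r)\ge0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
For $r>0$, the inequality $e^{-2r}\le1/(1+2r)$ gives
\[
\frac{\sinh r}{r}=e^r\,\frac{1-e^{-2r}}{2r}\ge\frac{e^r}{1+2r}\,.
\]
As $\phi_K=\|\cdot\|_1$ and the logarithm is concave,
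\[
(\phi_K-\Phi)(\theta)\le\sum_{i=1}^d\ln(1+2|\theta_i|)\le d\ln\Big(1+\frac{2\|\theta\|_1}{d}\Big)\,.
\]
Since $\|Y_n\|_1\le n$, Theorem~\ref{thm:general} with $c=1/4$ yields \eqref{eq:cube}. Under the additional assumptions, $\eta\le1/3$ and $n\ge3$, so $1+2\eta n/d\le n$. The bound is then at most $\big(\frac1{\sqrt3}+\frac{\sqrt3}4\big)d\sqrt{n\ln n}=\frac{7\sqrt3}{12}d\sqrt{n\ln n}$.
\end{proof}

The case $d=1$ shows why an analysis based on the Hessian has to restrict the steps. For $h=-2\theta$ and $\theta\to\infty$, the remainder $\Phi(\theta+h)-\Phi(\theta)-\Phi'(\theta)h=2\theta L(\theta)$ diverges, while $\Phi''(\theta)h^2\to4$. The weight $W(\theta)$ decays like $1/\theta$ rather than $1/\theta^2$. This costs nothing, because the variance of the action also decays like $1/\theta$.

\subsection{$\ell_2$ Ball Case}

Now define $g$ by $g(0)=0$ and $g'(s)=\frac1{2(1+\sqrt{1+s})}$. This derivative is again positive, continuous, and decreasing, so we may take $F(s)=g(s_1+\dots+s_d)$. With $r=\|\theta\|$,
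\[
\Phi(\theta)=g(r^2)\,,\qquad
\nabla\Phi(\theta)=\frac{\theta}{1+\sqrt{1+r^2}}\,,\qquad
W(\theta)=\frac{I_d}{2(1+\sqrt{1+r^2})}\,.
\]

\begin{proposition}\label{prop:mean}
In the setting of Theorem~\ref{thm:ball}, $x=\nabla\Phi$.
\end{proposition}

\begin{proposition}\label{prop:second}
In the setting of Theorem~\ref{thm:ball}, $W\preceq\frac{d+2}{\pi}\,Q$.
\end{proposition}

The first statement comes from differentiating the identity $\E\|\mu+N/Z\|=\sqrt{1+\|\mu\|^2}$. The second comes from correlating the action with $N$, which treats all directions at once and avoids computing the eigenvalues of $Q$. Both proofs are in Appendix~\ref{app:ball}.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
The radial profile $\psi(r)=g(r^2)$ satisfies, for $r\ge0$,
\[
\psi'(r)=\frac{r}{1+\sqrt{1+r^2}}=1-\frac{2}{1+r+\sqrt{1+r^2}}\ge1-\frac2{1+2r}\,.
\]
The two equalities show that $\psi'$ is nonnegative and increasing, so $\Phi=\psi(\|\cdot\|)$ is convex. Integrating the inequality gives $r-\psi(r)\le\ln(1+2r)$. Since $\phi_K=\|\cdot\|$ and $\|Y_n\|\le n$, Theorem~\ref{thm:general} with $c=(d+2)/\pi$ yields \eqref{eq:ball}. Under the additional assumptions, $\eta\le1/8$ and $n\ge2$, so $1+2\eta n\le n$. As $(d+2)/\pi\le d$, the bound is at most $\big(\frac{\sqrt5}2+\frac2{\sqrt5}\big)d\sqrt{n\ln n}=\frac{9\sqrt5}{10}d\sqrt{n\ln n}$.
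\end{proof}

\section{Future Directions}\label{sec:future}

Our proof keeps the original dependence on $d$. On the ball, a perturbation satisfying Theorem~\ref{thm:general} with $c=\mathcal O(1)$ and a logarithmic, dimension-free gap $\phi_K-\Phi$ would give the rate $\sqrt{dn\ln n}$ of \citet{bck}. We do not know whether one exists.

The argument also uses the symmetry of the two sets, and we make no claim about self-concordant perturbations of other bodies. Some restriction is to be expected. \citet{wei} constructs a planar body on which no fixed perturbation, within his regularity class, has a potential whose Hessian is dominated by a constant multiple of the covariance of the action.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2012)]{ahr}
J.~Abernethy, E.~Hazan, and A.~Rakhlin.
Interior-point methods for full-information and bandit online learning.
\emph{IEEE Transactions on Information Theory}, 58(7), 2012.

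\bibitem[Abernethy et~al.(2014)]{alst}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing.
In \emph{Conference on Learning Theory}, 2014.

\bibitem[Bubeck et~al.(2012)]{bck}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade.
Towards minimax policies for online linear optimization with bandit feedback.
In \emph{Conference on Learning Theory}, 2012. arXiv:1202.3079.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
The price of bandit information for online optimization.
In \emph{Advances in Neural Information Processing Systems 20}, 2008.

\bibitem[de~Leeuw and Lange(2009)]{deleeuw}
J.~de~Leeuw and K.~Lange.
Sharp quadratic majorization in one dimension.
\emph{Computational Statistics \& Data Analysis}, 53(7), 2009.

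\bibitem[Dou and Zhu(2015)]{dou}
J.~Dou and M.~Zhu.
Reversed Hardy--Littlewood--Sobolev inequality.
\emph{International Mathematics Research Notices}, 2015.

\bibitem[Geman and Reynolds(1992)]{geman}
D.~Geman and G.~Reynolds.
Constrained restoration and the recovery of discontinuities.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 14(3), 1992.

\bibitem[Jaakkola and Jordan(2000)]{jaakkola}
T.~S. Jaakkola and M.~I. Jordan.
Bayesian parameter estimation via variational methods.
\emph{Statistics and Computing}, 10, 2000.

\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[L\'evy et~al.(2025)]{levy}
L.~L\'evy, J.-L. Valeau, A.~Akhavan, and P.~Rebeschini.
Self-concordant perturbations for linear bandits.
arXiv:2510.24187, 2025.

\bibitem[Wei(2026)]{wei}
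C.-Y. Wei.
Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets.
arXiv:2610.17818, 2026.

\end{thebibliography}

\appendix

\section{Proofs for the $\ell_2$ Ball}\label{app:ball}

Fix $\theta\in\R^d$ and put $r=\|\theta\|$. The action $a$ is the unit vector in the direction of $\theta+N/(ZU)$. This is also the direction of $U\theta+N/Z$ and of $ZU\theta+N$.

\subsection{Proof of Proposition~\ref{prop:mean}}

\begin{proof}
Let $N'$ be an independent copy of $N$. The densities of $Z$ and $\|N'\|$ are proportional to $z^de^{-z^2/2}$ and $z^{d-1}e^{-z^2/2}$, so their ratio is $z/\E\|N\|$. For every $\mu\in\R^d$, it follows that
\begin{equation}\label{eq:distance}
\E\Big\|\mu+\frac NZ\Big\|
=\frac{\E\big\|\,\|N'\|\,\mu+N\big\|}{\E\|N\|}
=\frac{\E\big\|\,\|\mu\|\,N'+N\big\|}{\E\|N\|}
=\sqrt{1+\|\mu\|^2}\,.
\end{equation}
For the second equality, condition on $N'$ and note that $\E\|v+N\|$ depends on $v$ only through $\|v\|$. For the third, note that $\|\mu\|N'+N$ has the law of $\sqrt{1+\|\mu\|^2}\,N$.

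The norm is $1$-Lipschitz and differentiable away from $0$, and $N/Z$ has no atoms. By dominated convergence, we may differentiate \eqref{eq:distance} under the expectation. Thus the unit vector in the direction of $\mu+N/Z$ has mean $\mu/\sqrt{1+\|\mu\|^2}$. Taking $\mu=U\theta$ and averaging over $U$,
\[
x(\theta)=\int_0^1\frac{u\,\theta}{\sqrt{1+u^2r^2}}\,du=\frac{\theta}{1+\sqrt{1+r^2}}\,.\qedhere
\]
\end{proof}

Identity \eqref{eq:distance} itself is known. It is a case of the integral equation satisfied by the extremals of the reversed Hardy--Littlewood--Sobolev inequality \citep{dou}, and \citet{levy} obtain its differentiated form through confluent hypergeometric functions.

\subsection{Proof of Proposition~\ref{prop:second}}

The argument is modeled on the proof of the Cram\'er--Rao inequality. \citet{wei} uses a related Cauchy--Schwarz step to bound the Hessian of an \textsc{Ftpl} potential.

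\begin{proof}
Fix a unit vector $v$ and condition on $U=u$. Put $X=Zu\theta+N$ and $G=\sca vN$, so that $a=X/\|X\|$. Odd moments of $N$ vanish, $\E[Z^2]=d+1$, and $\E[\|N\|^2G^2]=3+(d-1)$. Therefore
\[
\E[\sca vX\,G]=1\,,\qquad
\E[\|X\|^2G^2]=(d+1)u^2r^2+d+2\le(d+2)(1+u^2r^2)\,.
\]
Since $\sca vX\,G=\sca va\cdot\|X\|G$, the Cauchy--Schwarz inequality gives $1\le\E[\sca va^2]\,(d+2)(1+u^2r^2)$. Averaging the resulting lower bound over $u$,
\[
(d+2)\,v^\top Q(\theta)v\ge\int_0^1\frac{du}{1+u^2r^2}=\frac{\arctan r}{r}\,.
\]
Let $\alpha=\arctan r\in[0,\pi/2)$. By the half-angle formula and the convexity of $\tan$ on $[0,\pi/4]$,
\[
\frac{r}{1+\sqrt{1+r^2}}=\tan\frac\alpha2\le\frac{2\alpha}{\pi}\,.
\]
Hence $\frac{\arctan r}{r}\ge\frac{\pi}{2(1+\sqrt{1+r^2})}=\pi\,v^\top W(\theta)v$ for $r>0$, and for $r=0$ by continuity.
\end{proof}

\end{document}
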